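# Gradient Equilibrium without Restorativity: An Euler Identity for Semialgebraic Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient equilibrium asks that the gradients met by an online algorithm average out to zero. Gradient descent is known to achieve it when the losses are *restorative*, meaning that their negative gradients point inward far from the origin. We show that this assumption can be dropped for semialgebraic losses. If the losses are drawn, in any order, from a finite family of Lipschitz semialgebraic functions that are bounded below, then gradient descent with any constant step size has average gradient $O(T^{-1/2})$. No convexity, smoothness, coercivity, or regularization is needed, and the exponent cannot be improved. For losses that are only locally Lipschitz, such as those of deep ReLU networks, we obtain a self-normalized version of this bound, and a polynomial rate under decaying step sizes. The results rest on an extension of Euler's identity to functions with no homogeneity. Along the gradient of a single smooth potential, each function $f$ in a finite semialgebraic family behaves as though it were homogeneous of degree $\log|f(\theta)|/\log\|\theta\|$.

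## 1 Introduction

Many statistical guarantees are first-order conditions. A vanishing average gradient means unbiasedness under squared loss and coverage under quantile loss. Angelopoulos, Jordan, and Tibshirani [AJT25] made this the goal of an online algorithm, under the name *gradient equilibrium*. They showed that gradient descent with a constant step size attains it exactly when the iterates grow sublinearly.

The question is then which losses produce sublinear growth. Their answer is a geometric condition called restorativity. It allows nonconvex losses, but the examples for which they verify it are convex, and several need a penalty to be added first. For a general nonlinear model there is no evident reason for it to hold. Moreover, an adversary who alternates between nonconvex losses might be able to use them as a ratchet, moving the iterates outward at constant speed although each loss is bounded below.

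We prove that no such ratchet can be built from finitely many Lipschitz semialgebraic losses. The iterates grow no faster than $\sqrt T$, which is the rate that [AJT25, Proposition 5] obtains by assuming restorativity.

The rest of this section states the result and compares it to earlier work. Section 2 derives it from an Euler identity, and extends it to prediction problems with arbitrary responses. Section 3 treats decaying step sizes, Section 4 gives a result without a rate for a wider class of losses, and Section 5 concludes. The longer proofs are in the appendices.

### 1.1 Main result

Let $\ell_t:\mathbb R^d\to\mathbb R$, $t=1,2,3,\dots$ be locally Lipschitz losses. Online gradient descent (GD) is the iteration

$$\theta_{t+1}=\theta_t-\eta_t g_t. \tag{1}$$

Unless stated otherwise, $g_t$ is any element of the Clarke subdifferential $\partial\ell_t(\theta_t)$. This includes the generalized subgradients used in [AJT25]. Gradient equilibrium is the condition $\frac1T\sum_{t=1}^T g_t\to0$. When $\eta_t=\eta$ for all $t$,

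$$\frac1T\sum_{t=1}^T g_t=\frac{\theta_1-\theta_{T+1}}{\eta T}. \tag{2}$$

A function is *semialgebraic* if its graph is a finite Boolean combination of polynomial inequalities. Any network built from sums, products, maxima, quotients, and roots is semialgebraic in its parameters. This covers ReLU units, max pooling, skip connections, normalization layers, and low-rank adapters.

Our proofs apply to the larger class of *globally subanalytic* functions, which also allows analytic functions restricted to compact boxes [DM96]. We call these functions subanalytic for short. Throughout, $\|\cdot\|$ is the Euclidean norm or the associated operator norm.

**Theorem 1.** *Let $\mathcal L$ be a finite family of locally Lipschitz subanalytic functions on $\mathbb R^d$, each bounded below. There is a constant $C$, depending only on $\mathcal L$, such that for every sequence $\ell_t\in\mathcal L$, every $\theta_1$, every constant step size $\eta>0$, and every $T\ge1$, gradient descent satisfies*

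$$\bigg\|\frac1T\sum_{t=1}^T g_t\bigg\|\le C\Bigg(\frac{1+\|\theta_1\|}{\eta T}+\frac1{\sqrt{\eta T}}+\frac1T\bigg(\sum_{t=1}^T\|g_t\|^2\bigg)^{1/2}\Bigg). \tag{3}$$

*In particular, if the losses are Lipschitz, then gradient equilibrium holds at the rate $O(T^{-1/2})$.*

The loss $\ell_t$ may be chosen after seeing $\theta_t$. Even so, the last term in (3) has the size one would expect if the gradients were independent with mean zero.

### 1.2 Comparison to restorativity

A loss is restorative, in the weakest sense of [AJT25], if its subgradients satisfy $g^\top\theta\ge0$ outside a ball. The condition is used in the expansion

$$\|\theta_{t+1}\|^2=\|\theta_t\|^2-2\eta\,g_t^\top\theta_t+\eta^2\|g_t\|^2. \tag{4}$$

It would be enough to have $g^\top\theta\ge-C$. For a convex loss that is bounded below this is immediate, since $g^\top\theta\ge\ell(\theta)-\ell(0)$. The content of Theorem 1 thus lies in the nonconvex case.

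#### 1.2.1 Three illustrative examples

**Example 1: a curved valley.** Write $\theta=(u,v)$, and let $\ell(\theta)=|v-(1+u^2)^{a/2}|$ for a rational $a\in(0,1)$. This loss is nonnegative, Lipschitz, and semialgebraic. Just below the valley floor,

$$\nabla\ell(\theta)^\top\theta=-(1-a+o(1))\|\theta\|^a.$$

Restorativity therefore fails by a nearly linear amount when $a$ is close to 1. Inserting this worst case in (4) gives only $\|\theta_T\|=O(T^{1/(2-a)})$. Theorem 1 gives $O(\sqrt T)$, for any finite collection of such valleys.

**Example 2: two ratchets.** At every $\theta\in\mathbb R$, one of the four losses $1\pm\sin\theta$, $1\pm\cos\theta$ has derivative at most $-1/\sqrt2$. Choosing it at each step prevents equilibrium. So global subanalyticity cannot be replaced by analyticity, even for bounded Lipschitz losses.

Nor can the finite family be replaced by a compactly parametrized one. Consider the jointly semialgebraic losses

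$$\ell(\theta,z)=\min\{1,|z\theta^2-\theta|\},\qquad z\in[0,1].$$

They are $\sqrt5$-Lipschitz in $\theta$, because $(2z\theta-1)^2=1+4z(z\theta^2-\theta)$. Start at $\theta_1=2$ and choose $z_t=(\theta_t-\frac12)/\theta_t^2$. Then $g_t=-1+1/\theta_t\le-\frac12$ for all $t$.

**Example 3: a flat tail.** Let $\ell_t(\theta)=\max\{\theta,1\}^{-\epsilon}$ for all $t$, with $\epsilon>0$ rational, and let $\theta_1=2$. Then $\theta_{t+1}=\theta_t+\eta\epsilon\theta_t^{-1-\epsilon}$, and convexity gives $\theta_{t+1}^{2+\epsilon}\ge\theta_t^{2+\epsilon}+(2+\epsilon)\eta\epsilon$. By (2), the average gradient has magnitude at least of order $T^{-1+1/(2+\epsilon)}$. Letting $\epsilon\to0$ shows that the exponent $1/2$ in Theorem 1 is optimal.

#### 1.2.2 The broader picture

The remaining hypotheses are also needed. A linear loss shows that the lower bound cannot be dropped. The loss $\theta^2$ with $\eta>1$ shows that equilibrium can fail when the gradients explode. Theorem 1 says that there is no other obstruction:

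> *On finitely many semialgebraic losses that are bounded below, gradient descent with a constant step size reaches equilibrium whenever $\sum_{t\le T}\|g_t\|^2=o(T^2)$.*

### 1.3 Related work

#### 1.3.1 Historical roots

The use of (4) to obtain $\sqrt T$ growth goes back to approachability [Bla56] and the perceptron [Nov62]. In deep learning, the inner product in (4) is usually controlled by Euler's identity for homogeneous networks [LL20, JT20]. There are extensions to quasi-homogeneous and nearly homogeneous networks [KYMG23, CZW+25], each of which restricts the architecture. For general analytic functions, Euler-type relations for the radial derivative hold on certain regions near a critical point, and are central to the proof of Thom's gradient conjecture [KMP00].

We replace the squared norm by a potential whose gradient is tangent to prescribed sets. This idea, and the use of Whitney's extension theorem to carry it out, appear in work of Kirchheim, Kopecká, and Müller on products of projections onto lines [KKM09]. Drusvyatskiy and Larsson [DL15] construct $C^1$ functions with gradients tangent to a stratification. For our purpose tangency is not enough, since we must control the sign of the derivative of each loss. We therefore also prescribe how fast the gradient field expands away from each stratum. The construction uses the Lipschitz stratifications of Mostowski and Parusiński [Mos85, Par94] and resolution of singularities [BM88].

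#### 1.3.2 Recent developments

Concurrently with [AJT25], Ramalingam, Kiyani, and Roth [RKR25] proved $\sqrt T$ growth for linear models under quantile loss. Lee, Haghtalab, Jordan, and Tibshirani [LHJT26] showed that gradient equilibrium is algorithmically equivalent to Blackwell approachability, and identified Blackwell's condition as the criterion for attainability by some algorithm. Their guarantee for GD assumes restorativity. Other recent work treats constraints [ZZP+26] and momentum [RZT26]. To our knowledge, no earlier result gives equilibrium for GD on general nonconvex semialgebraic losses.

A separate literature studies the subgradient method on one fixed definable objective [DDKL20], including the cancellation of its oscillations [BPR20]. Lai and Song [LS25] and Chzhen and Schechtman [CS26] use Lipschitz stratifications to obtain diameter bounds and convergence rates. These results concern small steps and iterates in a bounded set. In our problem the objective changes adversarially, the step size is arbitrary, and the growth of the iterates is what has to be bounded.

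## 2 Gradient descent

### 2.1 An Euler identity without homogeneity

If $f$ is homogeneous of degree $k$, then $\nabla f(\theta)^\top\theta=kf(\theta)$. Here $\theta$ is the gradient of $\frac12\|\theta\|^2$, and $k$ is the limit of $\log|f(\theta)|/\log\|\theta\|$ along any ray on which $f\neq0$. Our main technical result says that, in this form, the identity extends to all locally Lipschitz subanalytic functions. We use the convention $0\log0=0$.

**Theorem 2.** *Let $f_1,\dots,f_m:\mathbb R^d\to\mathbb R$ be locally Lipschitz and subanalytic. There are a $C^\infty$ function $\Phi$ with bounded Hessian, a bounded positive function $\kappa$, and a constant $C$, such that*

$$\frac{\Phi(\theta)}{\|\theta\|^2}\to\frac12\quad\text{and}\quad\kappa(\theta)\log\|\theta\|\to1,\qquad\text{as }\|\theta\|\to\infty,$$

*and, for all $i$, all $\theta\in\mathbb R^d$, and all $\xi\in\partial f_i(\theta)$,*

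$$\Big|\,\xi^\top\nabla\Phi(\theta)-\kappa(\theta)f_i(\theta)\log|f_i(\theta)|\,\Big|\le C\kappa(\theta)\big(1+|f_i(\theta)|\big). \tag{5}$$

The proof is in Appendix A.1 and rests on a construction in Appendix B.

The logarithm comes from monomials. The derivative of $u^\alpha$ along the vector field with coordinates $u_k\log|u_k|$ is exactly $u^\alpha\log|u^\alpha|$. Resolution of singularities reduces general functions to monomials, but its charts distort distances, and the resulting fields neither fit together nor are gradients. So we write down a candidate potential directly, and use the monomial fields only to show that its error is Lipschitz. Whitney's extension theorem then removes the error.

### 2.2 Slowly growing iterates

Fix $f_1,\dots,f_m$ as in Theorem 2. They may be losses, or the outputs of a model on different inputs. The next definition covers both cases.

**Definition 1.** Let $b\ge0$. A vector $g$ is *$b$-admissible at $\theta$* if it is a convex combination of vectors $\sum_{i=1}^m w_i\xi_i$, where $\xi_i\in\partial f_i(\theta)$ and

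$$w_if_i(\theta)\ge-b,\qquad |w_i|\le b\,e^{|f_i(\theta)|},\qquad i=1,\dots,m. \tag{6}$$

**Proposition 1.** *There is a constant $C$, depending only on $f_1,\dots,f_m$, with the following property. If the iteration (1) is run with arbitrary positive step sizes, and each $g_t$ is $b_t$-admissible at $\theta_t$, then*

$$1+\|\theta_{T+1}\|^2\le C\bigg(1+\|\theta_1\|^2+\sum_{t=1}^T\eta_tb_t+\sum_{t=1}^T\eta_t^2\|g_t\|^2\bigg). \tag{7}$$

*Proof.* Take $\Phi$ and $\kappa$ from Theorem 2, and let $\xi\in\partial f_i(\theta)$. When $|f_i(\theta)|\ge1$, (5) gives

$$\xi^\top\nabla\Phi(\theta)=af_i(\theta),\qquad a=\kappa(\theta)\big(\log|f_i(\theta)|+O(1)\big).$$

Choose $C_0\ge1$ so that $a\ge0$ whenever $|f_i(\theta)|\ge C_0$. Continuous subanalytic functions grow at most polynomially, so $a\le C$ as well. In this case the first condition in (6) gives $w_i\xi^\top\nabla\Phi(\theta)\ge-Cb$.

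When $|f_i(\theta)|<C_0$, (5) shows that $\xi^\top\nabla\Phi(\theta)$ is bounded, and the second condition in (6) gives the same conclusion. Summing over $i$ and taking convex combinations,

$$g_t^\top\nabla\Phi(\theta_t)\ge-Cb_t. \tag{8}$$

Since $\Phi$ has bounded Hessian,

$$\Phi(\theta_{t+1})\le\Phi(\theta_t)+C\eta_tb_t+C\eta_t^2\|g_t\|^2.$$

Sum over $t$, and use $\frac14\|\theta\|^2-C\le\Phi(\theta)\le\|\theta\|^2+C$. ∎

Inequality (8) takes the place of restorativity. With a constant step size, (2) and (7) give

$$\bigg\|\frac1T\sum_{t=1}^T g_t\bigg\|\le\frac CT\Bigg(\frac{1+\|\theta_1\|}{\eta}+\bigg(\sum_{t=1}^T\Big(\frac{b_t}\eta+\|g_t\|^2\Big)\bigg)^{1/2}\Bigg). \tag{9}$$

*Proof of Theorem 1.* Let $f_1,\dots,f_m$ be the members of $\mathcal L$, and choose $b\ge1$ with $f_i\ge-b$ for all $i$. Each $g_t$ is $b$-admissible, with one weight equal to 1 and the others 0. Now (9) implies (3). ∎

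**Remark 1.** Multiplying $g_t$ by a number in $[0,1]$ preserves admissibility. So, for any family in Theorem 1, Lipschitz or not, GD with gradient clipping and any constant step size has $\|\theta_T\|=O(\sqrt T)$. The average of the clipped gradients is $O(T^{-1/2})$.

**Remark 2.** Suppose that $\|g_t\|$ and $b_t$ are bounded. Instead of (1), assume only that $\theta_t$ stays within a bounded distance of $\vartheta_t=\theta_1-\eta\sum_{s<t}g_s$. This covers heavy-ball momentum and bounded delays. Since $\nabla\Phi$ is Lipschitz, $g_t^\top\nabla\Phi(\vartheta_t)$ is bounded below. Applying the proof to $\vartheta_t$ again gives equilibrium at the rate $O(T^{-1/2})$.

### 2.3 Examples of admissible losses

Let $F(\theta,x)$ be a model that is locally Lipschitz and subanalytic in $\theta$. Suppose that the inputs $x_t$ lie in a finite set, such as a training set or a set of categorical profiles. The responses $y_t$ are arbitrary, so there may be infinitely many losses. Table 1 lists admissible gradients for three standard problems.

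| Loss | Functions $f$ | Weight $w$ | Lower bound on $wf$ | $b_t$ |
|---|---|---|---|---|
| Squared | $F(\theta,x_t)$ | $f-y_t$ | $-y_t^2/4$ | $1+y_t^2$ |
| Quantile, level $\tau$ | $F(\theta,x_t)$ | $1\{y_t\le f\}-\tau$ | $-\lvert y_t\rvert$ | $1+\lvert y_t\rvert$ |
| Cross-entropy, logits $F_k$ | $F_k(\theta,x_t)-F_{y_t}(\theta,x_t)$ | softmax probability $p_k$ | $-1/e$ | $1$ |

*Table 1: Gradients computed by the chain rule are admissible. The last row uses $0\le p_k\le\min\{1,e^f\}$, and includes the logistic and Bradley–Terry losses. The loss itself need not be subanalytic.*

When the gradients are bounded and $b_t=o(t)$, (9) gives equilibrium. When $b_t$ is bounded as well, the rate is $O(T^{-1/2})$.

For a statistical interpretation, let $z(x)$ be a vector of indicators for possibly overlapping groups. Suppose that the model has an intercept for each group, so that $F(\theta,x)=F_0(\omega,x)+z(x)^\top\beta$ with $\theta=(\omega,\beta)$. The $\beta_j$ coordinate of the average gradient is

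$$\frac1T\sum_{t\le T:\,z_j(x_t)=1}\big(F(\theta_t,x_t)-y_t\big)\qquad\text{or}\qquad\frac1T\sum_{t\le T:\,z_j(x_t)=1}\big(1\{y_t\le F(\theta_t,x_t)\}-\tau\big),$$

under squared or quantile loss respectively. Thus (9), and Corollary 1 below, bound the multigroup bias and coverage error of a nonlinear model whose parameters are all trained online without a penalty.

## 3 Decaying step sizes

For a deep network, the gradient grows polynomially in the parameters, and a constant step size can be unstable. Proposition 1 shows how much decay is enough to prevent this.

**Corollary 1.** *In the setting of Proposition 1, suppose that $b_t\le b$ and $\|g_t\|^2\le L^2(1+\|\theta_t\|^2)^p$ for all $t$, where $p\ge0$. Let $\eta_t=ct^{-p/(p+1)}$. If $c>0$ is small enough, depending only on $f_1,\dots,f_m,b,L,p$, and $\theta_1$, then*

$$\bigg\|\frac1T\sum_{t=1}^Tg_t\bigg\|=O\big(T^{-1/(2p+2)}\big),$$

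*uniformly over all such sequences.*

*Proof.* Let $\alpha=p/(p+1)$ and $A=2C(1+\|\theta_1\|^2)$, where $C\ge1$ is the constant in (7). We show by induction that $1+\|\theta_t\|^2\le At^{1-\alpha}$. This holds for $t=1$.

Suppose that it holds for $t\le T$. Since $p(1-\alpha)=\alpha$, we have $\eta_t^2\|g_t\|^2\le c^2L^2A^pt^{-\alpha}$ for these $t$. By (7),

$$1+\|\theta_{T+1}\|^2\le\frac A2+\frac{C(cb+c^2L^2A^p)}{1-\alpha}\,T^{1-\alpha}\le AT^{1-\alpha},$$

for small enough $c$. This completes the induction.

For nonincreasing step sizes, summation by parts bounds the norm of the average gradient by $2\max_{t\le T+1}\|\theta_t\|/(\eta_TT)$ [AJT25, Proposition 11]. This is $O(T^{-(1-\alpha)/2})$, as claimed. ∎

The growth assumption holds automatically, for some $L$ and $p$, for every family in Theorem 1 and every problem in Table 1 with bounded responses; see (10) below. Thus every locally Lipschitz semialgebraic network on finitely many inputs has a step size schedule under which plain GD reaches equilibrium on all data sequences with responses in a given bounded set.

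## 4 Definable losses

Sigmoid or softmax units in hidden layers take a model outside the subanalytic class. Such models are still *definable* in an o-minimal structure [DM96], namely the real exponential field [Wil96]. At this level of generality, a simpler argument gives equilibrium without a rate. It also allows a continuum of inputs, as long as the adversary cannot place them with unlimited precision as in Example 2. The proof is in Appendix A.2.

**Proposition 2.** *Let $\ell:\mathbb R^d\times\mathcal Z\to[0,\infty)$ be definable in an o-minimal structure, and locally Lipschitz in its first argument. Run (1) with a constant step size and $g_t=w_t\xi_t$, where $\xi_t\in\partial_\theta\ell(\theta_t,z_t)$, $w_t\in[0,1]$, and $\|g_t\|\le L$. Assume one of the following.*

*(a) The points $z_t$ lie in a finite set.*

*(b) The points $z_t$ are random, and the conditional law of $z_t$ given the past (including $\theta_t$) is at most $A\mu$, for a fixed constant $A$ and a fixed Borel probability measure $\mu$.*

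*Then $\frac1T\sum_{t=1}^Tg_t\to0$. In case (b) the convergence is almost sure.*

For $L$-Lipschitz losses one can take $w_t=1$, which is plain GD. In general $w_t$ is a clipping factor, and the conclusion concerns the clipped gradients.

## 5 Discussion

For finitely many Lipschitz semialgebraic losses, a lower bound is all that gradient descent needs to reach equilibrium at the rate $T^{-1/2}$. The reason is that such losses are always restorative, up to a bounded slack, with respect to a potential that is asymptotic to the squared norm. The algorithm never has to know this potential.

Two quantitative questions remain open. First, our constants come from stratification and resolution theorems, and we have no useful bounds on them in terms of the size of a network or the number of inputs. Second, we do not know whether the rate $T^{-1/2}$ holds in Proposition 2(a). Lipschitz stratifications can fail to exist once the exponential function is allowed [NV16], so a proof would need different tools.

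## References

[AJT25] A. N. Angelopoulos, M. I. Jordan, and R. J. Tibshirani. Gradient equilibrium in online learning: Theory and applications. arXiv:2501.08330, 2025.

[BDLS07] J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.*, 18, 2007.

[Bla56] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 6, 1956.

[BM88] E. Bierstone and P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 67, 1988.

[BP21] J. Bolte and E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Math. Program.*, 188, 2021.

[BPR20] J. Bolte, E. Pauwels, and R. Ríos-Zertuche. Long term dynamics of the subgradient method for Lipschitz path differentiable functions. arXiv:2006.00098, 2020.

[CS26] E. Chzhen and S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.

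[CZW+25] Y. Cai, K. Zhou, J. Wu, S. Mei, M. Lindsey, and P. Bartlett. Implicit bias of gradient descent for non-homogeneous deep networks. *ICML*, 2025.

[DDKL20] D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.*, 20, 2020.

[DL15] D. Drusvyatskiy and M. Larsson. Approximating functions on stratified sets. *Trans. Amer. Math. Soc.*, 367, 2015.

[DM96] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 84, 1996.

[Fis07] A. Fischer. O-minimal $\Lambda^m$-regular stratification. *Ann. Pure Appl. Logic*, 147, 2007.

[JT20] Z. Ji and M. Telgarsky. Directional convergence and alignment in deep learning. *NeurIPS*, 2020.

[KKM09] B. Kirchheim, E. Kopecká, and S. Müller. Do projections stay close together? *J. Math. Anal. Appl.*, 350, 2009.

[KMP00] K. Kurdyka, T. Mostowski, and A. Parusiński. Proof of the gradient conjecture of R. Thom. *Ann. of Math.*, 152, 2000.

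[KP97] K. Kurdyka and W. Pawłucki. Subanalytic version of Whitney's extension theorem. *Studia Math.*, 124, 1997.

[KYMG23] D. Kunin, A. Yamamura, C. Ma, and S. Ganguli. The asymmetric maximum margin bias of quasi-homogeneous neural networks. *ICLR*, 2023.

[Las92] M. Laskowski. Vapnik–Chervonenkis classes of definable sets. *J. London Math. Soc.*, 45, 1992.

[LHJT26] B. W. Lee, N. Haghtalab, M. I. Jordan, and R. J. Tibshirani. Blackwell approachability and gradient equilibrium are equivalent. arXiv:2606.27315, 2026.

[LL20] K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.

[LS25] L. Lai and M. Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868, 2025.

[Mos85] T. Mostowski. Lipschitz equisingularity. *Dissertationes Math.*, 243, 1985.

[Nov62] A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

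[NV16] N. Nguyen and G. Valette. Lipschitz stratifications in o-minimal structures. *Ann. Sci. Éc. Norm. Supér.*, 49, 2016.

[Par88] A. Parusiński. Lipschitz properties of semi-analytic sets. *Ann. Inst. Fourier*, 38, 1988.

[Par94] A. Parusiński. Lipschitz stratification of subanalytic sets. *Ann. Sci. Éc. Norm. Supér.*, 27, 1994.

[RKR25] R. Ramalingam, S. Kiyani, and A. Roth. The relationship between no-regret learning and online conformal prediction. arXiv:2502.10947, 2025.

[RZT26] J. V. Romano, M. Zaffran, and R. J. Tibshirani. Momentum smooths the path to gradient equilibrium. arXiv:2611.40286, 2026.

[Ste70] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton, 1970.

[VC71] V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16, 1971.

[Wil96] A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 9, 1996.

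[ZZP+26] K. Zhang, L. Zhang, Y. Pang, Y. Wen, Z. Deng, and Y. Han. Constrained gradient equilibrium: Approachability under locally constrained adversaries. arXiv:2610.33985, 2026.

## A Proofs

In both appendices, the constants $C$, $c$, and those implicit in $O(\cdot)$ may depend on the given functions and sets, but never on the points under consideration. We write

$$J(v)=v\log\|v\|,\qquad J(0)=0.$$

### A.1 Proof of Theorem 2

We use the following geometric result, which is proved in Appendix B.

**Proposition 3.** *Let $X\subset\mathbb R^n$ be a compact subanalytic set of dimension less than $n$, with $0\in X$, and let finitely many subanalytic subsets of $X$ be given. There is a partition of $X$ into finitely many $C^1$ submanifolds, called strata, such that $\{0\}$ and each given subset is a union of strata, and such that the following holds.*

*Write $T_y$ for the tangent space at $y\in X$ to the stratum containing $y$. There is a $C^1$ function $\Psi$ on $\mathbb R^n$, with $\Psi(0)=0$, whose gradient $V$ satisfies:*

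*(a) $V(y)\in T_y$ for all $y\in X$;*

*(b) $V(x)-V(y)=J(x-y)+O(\|x-y\|)$, whenever $y\in X$, $x\in\mathbb R^n$, and $x-y\perp T_y$;*

*(c) $\|V(x)-V(y)\|\le Cr(1+|\log r|)$, for all $x,y$ in the unit ball at distance $r>0$.*

We also use two standard facts about a locally Lipschitz subanalytic function $f$. First, $\partial f$ is locally bounded and has a subanalytic graph. Polynomial boundedness [DM96] therefore gives an integer $N\ge1$ with

$$|f(\theta)|+\|\xi\|\le C(1+\|\theta\|)^N,\qquad \xi\in\partial f(\theta). \tag{10}$$

Second, the projection formula [BDLS07] gives a finite partition of $\mathbb R^d$ into subanalytic $C^1$ manifolds with the following property. On each of them $f$ is $C^1$, and its derivative along a tangent vector $v$ at $\theta$ equals $\xi^\top v$, for every $\xi\in\partial f(\theta)$.

These are the only properties of $\partial f$ that we need. Both hold for the subanalytic conservative fields of [BP21], so Theorem 2 also applies to derivatives computed by backpropagation.

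**Step 1: inversion.** Choose one $N$ for all the $f_i$, and set $q=N+2$. Let $\iota(x)=x/\|x\|^2$. On the closed unit ball $B\subset\mathbb R^d$, define

$$F_i(x)=\|x\|^qf_i(\iota(x)),\qquad F_i(0)=0.$$

These functions are continuous and subanalytic. Let $X\subset\mathbb R^{d+1}$ be the union of their graphs and $B\times\{0\}$. Apply Proposition 3 to $X$. The given subsets are $B\times\{0\}$ and, for each $i$ and each manifold $M$ in the partition for $f_i$, the graph of $F_i$ over $B\cap\iota(M\setminus\{0\})$.

Let $\psi(x)=\Psi(x,0)$. By (a), $V(x,0)=(\nabla\psi(x),0)$ on $B$, and $V(0)=0$. Taking $y=0$ in (b), and then integrating along rays,

$$\nabla\psi(x)=x\log\|x\|+O(\|x\|),\qquad \psi(x)=\tfrac12\|x\|^2\log\|x\|+O(\|x\|^2). \tag{11}$$

**Step 2: the identity.** Fix $i$ and drop it from the notation. Let $s=\|\theta\|>1$, $x=\iota(\theta)$, and $\xi\in\partial f(\theta)$. Define

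$$\tilde\xi=q\|x\|^{q-2}f(\theta)\,x+\|x\|^qD\iota(x)\,\xi.$$

Here $D\iota(x)=s^2R$, where $R=I-2\theta\theta^\top/s^2$ is a reflection. By (10) and the choice of $q$, $\|\tilde\xi\|\le C$. By the projection formula and the chain rule, every tangent vector $(v,v')\in T_{(x,F(x))}$ satisfies $v'=\tilde\xi^\top v$.

The vector from $(x,0)$ to $(x,F(x))$ is orthogonal to $T_{(x,0)}\subseteq\mathbb R^d\times\{0\}$. Hence (b) gives

$$V(x,F(x))=\big(\nabla\psi(x),\,F(x)\log|F(x)|\big)+O(|F(x)|).$$

This vector is tangent by (a), so

$$\tilde\xi^\top\nabla\psi(x)=F(x)\log|F(x)|+O(|F(x)|).$$

By (11), the first summand of $\tilde\xi$ contributes $qF(x)\log\|x\|+O(|F(x)|)$ to the left side. Subtracting this and dividing by $\|x\|^q$ yields

$$\xi^\top E(\theta)=f(\theta)\log|f(\theta)|+O(|f(\theta)|),\qquad\text{where } E(\theta)=s^2R\,\nabla\psi(\iota(\theta)). \tag{12}$$

**Step 3: normalization.** Let $u(\theta)=-\psi(\iota(\theta))$. Since $D\iota(\theta)=s^{-2}R$, we have $\nabla u=-s^{-4}E$. By (11),

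$$u(\theta)=\frac{\log s+O(1)}{2s^2},\qquad E(\theta)=\theta\log s+O(s).$$

For large $s$, define

$$\Phi_0=\frac{\log(1/u)}{8u},\qquad \kappa=\frac{1+\log(1/u)}{8u^2s^4}.$$

Then $\nabla\Phi_0=\kappa E$. As $s\to\infty$, we have $\Phi_0/s^2\to\frac12$ and $\kappa\log s\to1$. Multiplying (12) by $\kappa$ proves (5) for $\Phi_0$ and large $s$.

We next bound the oscillation of $\nabla\Phi_0=(\kappa s^2R)\,\nabla\psi\circ\iota$. Since $\|\nabla u\|/u\le C/s$, the matrix $\kappa s^2R$ has norm $O(s^2/\log s)$ and derivative $O(s/\log s)$. Also $\|\nabla\psi(\iota(\theta))\|=O(s^{-1}\log s)$. If $\delta=\|\theta-\theta'\|\in(0,1]$, then $\|\iota(\theta)-\iota(\theta')\|=\delta/(s\|\theta'\|)$. Thus (c) gives

$$\|\nabla\Phi_0(\theta)-\nabla\Phi_0(\theta')\|\le C\delta\bigg(1+\frac{\log(1/\delta)}{\log s}\bigg). \tag{13}$$

**Step 4: smoothing.** Fix a large integer $k_0$. For $k\ge k_0$, let $\Phi_k$ be the convolution of $\Phi_0$ with a standard mollifier of radius $\epsilon_k=2^{-k(N+1)}$, on the annulus $2^{k-1}<s<2^{k+1}$. By (13), $\nabla\Phi_0$ oscillates by $O(\epsilon_k)$ on balls of radius $\epsilon_k$ centered in this annulus. Also $\|\nabla\Phi_0\|=O(s)$. Therefore

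$$\|\nabla^2\Phi_k\|\le C,\qquad\|\nabla\Phi_k-\nabla\Phi_0\|\le C\epsilon_k,\qquad|\Phi_k-\Phi_0|\le Cs\epsilon_k.$$

Take smooth functions $\zeta_k$, supported in these annuli and summing to 1 for large $s$, with $\|\nabla^j\zeta_k\|\le C2^{-jk}$ for $j=0,1,2$. Set $\Phi=\sum_{k\ge k_0}\zeta_k\Phi_k$, which is smooth on $\mathbb R^d$.

For large $s$, the derivatives of the $\zeta_k$ sum to zero. So we may subtract $\Phi_0$ from $\Phi_k$ in every term in which $\zeta_k$ is differentiated. It follows that $\nabla^2\Phi$ is bounded and that $\nabla\Phi-\nabla\Phi_0=O(s^{-N-1})$. We also have $\Phi-\Phi_0=O(1)$.

By (10), replacing $\Phi_0$ by $\Phi$ changes the inner product with $\xi$ by $O(1/s)$, which is $O(\kappa)$. Hence (5) holds outside a ball. Inside that ball, set $\kappa=1$ and enlarge $C$. ∎

### A.2 Proof of Proposition 2

Fix $\epsilon>0$. For $\theta\ne0$, let

$$Z_\theta=\big\{z:\ \xi^\top\theta<-\epsilon(1+\|\xi\|)\|\theta\|\ \text{ for some }\xi\in\partial_\theta\ell(\theta,z)\big\}.$$

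We first show, by a standard curve selection argument, that a fixed $z$ lies outside $Z_\theta$ once $\|\theta\|$ is large. Suppose not. By definable choice and monotonicity [DM96], there are definable $C^1$ curves $\theta(s)$ and $\xi(s)$, defined for large $s$, that witness $z\in Z_{\theta(s)}$ and satisfy $\|\theta(s)\|=s$.

Each coordinate of $\theta(s)/s$ has a finite limit, and each coordinate of $\theta'(s)$ has a limit in the extended reals. By l'Hôpital's rule the limits agree. The chain rule for definable functions [DDKL20, Theorem 5.8] then gives, for almost every large $s$,

$$\frac{d}{ds}\ell(\theta(s),z)=\xi(s)^\top\theta'(s)\le-\epsilon(1+\|\xi(s)\|)+o(1)\|\xi(s)\|\le-\epsilon.$$

This contradicts $\ell\ge0$.

Given $R>0$, call round $t$ *bad* if $\|\theta_t\|\ge R$ and $z_t\in Z_{\theta_t}$. In case (a), no round is bad when $R$ is large enough.

In case (b), the definable family $\{Z_\theta\}$ has finite VC dimension [Las92]. By uniform convergence [VC71], some finite set meets every $Z_\theta$ with $\mu(Z_\theta)>\epsilon$. Applying the claim to each point of this set shows that $\mu(Z_\theta)\le\epsilon$ for $\|\theta\|\ge R$, when $R$ is large enough. By the strong law for bounded martingale differences, bad rounds then have upper density at most $A\epsilon$, almost surely.

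Let $M_t=\max\{\|\theta_t\|,R+\eta L\}$. This quantity does not increase when $\|\theta_t\|<R$, and it increases by at most $\eta L$ in a bad round. In any other round, (4) gives

$$\|\theta_{t+1}\|\le\|\theta_t\|-\eta\frac{g_t^\top\theta_t}{\|\theta_t\|}+\frac{\eta^2L^2}{2R}\le\|\theta_t\|+\eta\epsilon(1+L)+\frac{\eta^2L^2}{2R}.$$

Therefore, taking $A=0$ in case (a),

$$\limsup_{T\to\infty}\frac{\|\theta_T\|}T\le\eta LA\epsilon+\eta\epsilon(1+L)+\frac{\eta^2L^2}{2R}.$$

Let $R\to\infty$ and then $\epsilon\to0$ along sequences, and apply (2). ∎

## B Stratified potentials

This appendix proves Proposition 3. We construct an explicit potential with properties (b) and (c), and then add corrections with Lipschitz gradients to obtain (a).

### B.1 Tools from subanalytic geometry

We use four published results.

**(T1) Lipschitz stratification** ([Par94]; [NV16, Theorem 2.6]; for the extension property, [Par88, Proposition 1.5]). There are closed subanalytic sets $X^0\subseteq\dots\subseteq X^{n-1}=X$ with the following properties. Setting $X^{-1}=\emptyset$, each $S_j=X^j\setminus X^{j-1}$ is empty or a $C^2$ submanifold of dimension $j$. The strata are the connected components of the $S_j$, and $\{0\}$ and the given subsets are unions of strata.

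Call a vector field $U$ *stratified* if $U(y)\in T_y$ at each point $y$ of its domain. If $j\ge1$ and $X^{j-1}\subseteq K\subseteq X^j$, then every stratified $L$-Lipschitz field on $K$ extends to a stratified $CL$-Lipschitz field on $X$. (The usual statement also involves a bound for the field on the lowest skeleton. Here that skeleton is $X^0$, where stratified fields vanish.)

**(T2) Regular cells** [KP97, Fis07]. Any finite subanalytic partition of $X$ can be refined into finitely many subanalytic cells with the following properties. The frontier $\overline M\setminus M$ of each cell $M$ is a union of cells of lower dimension. After a linear change of coordinates, each cell of positive dimension is the graph of a Lipschitz $C^2$ map $\varphi$ on an open set $\Omega$, with $\|D^2\varphi(u)\|\le C/\operatorname{dist}(u,\partial\Omega)$.

**(T3) Monomialization** [BM88, Theorem 0.1 and Corollary 4.9]. Let $\Gamma$ be a compact subanalytic set, and let finitely many linear forms $\lambda$ be given. There are finitely many analytic maps $\sigma:(-1,1)^p\to\Gamma$ such that the sets $\sigma([-\frac12,\frac12]^p)$ cover $\Gamma$. Each $\lambda\circ\sigma$ is either identically zero or a monomial times a nowhere vanishing analytic function. (Uniformize $\Gamma$ by a compact analytic manifold. On each component, bring the product of the nonzero pullbacks of the forms to normal crossings.)

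**(T4) Whitney's theorems** [Ste70, Chapter VI]. Let $K\subset\mathbb R^n$ be compact and nonempty, and let $D=\operatorname{dist}(\cdot,K)$. There is a smooth function $\Delta$ on $\mathbb R^n\setminus K$ with $cD\le\Delta\le CD$, $\|\nabla\Delta\|\le C$, and $\|\nabla^2\Delta\|\le C/D$.

Moreover, suppose that $W:K\to\mathbb R^n$ is Lipschitz and that $|W(z)^\top(z'-z)|\le C\|z'-z\|^2$ for all $z,z'\in K$. Then there is a function $\phi$ on $\mathbb R^n$ with Lipschitz gradient such that $\phi=0$ and $\nabla\phi=W$ on $K$.

Fix the stratification from (T1). Let $P_y$ be the orthogonal projection onto $T_y$. For any orthogonal projection $P$, write $P^\perp=I-P$. Applying (T1) to the field that equals $v$ at $z$ and vanishes on $X^{j-1}$ gives the following property.

**(E)** *If $z\in S_j$ with $j\ge1$, and $v\in T_z$, then there is a stratified field $U$ on $X$ with $U(z)=v$ and Lipschitz constant at most $C\|v\|/\operatorname{dist}(z,X^{j-1})$.*

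For $y\in X$ we have $P_y^\perp v=P_y^\perp(U(z)-U(y))$. Hence

$$\|P_y^\perp P_z\|\le\frac{C\|y-z\|}{\operatorname{dist}(z,X^{j-1})},\qquad y\in X,\ z\in S_j,\ j\ge1. \tag{14}$$

### B.2 Logarithmic velocities

We first show that any bounded number of points can be moved along their strata with the relative velocities that we want.

**Lemma 1.** *For any list of at most $n+1$ points $y_a\in X$, there are vectors $v_a\in T_{y_a}$ such that, for all $a,b$,*

$$v_a-v_b=J(y_a-y_b)+O(\|y_a-y_b\|).$$

*Proof.* The list is a point $\mathbf y$ of a product $Z$ of strata. There are finitely many such products, so we may fix $Z$. Let $\varrho$ be the distance to $\overline Z\setminus Z$, or the constant 1 if that set is empty. Since $Z$ is locally closed, it is exactly the subset of $\overline Z$ where $\varrho\ne0$.

Apply (T3) to the graph $\Gamma$ of $\varrho$ over $\overline Z$. The linear forms are the last coordinate $\varrho$ and all coordinates of all differences $y_a-y_b$.

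Write $(\mathbf y,\varrho(\mathbf y))=\sigma(u)$ with $u\in[-\frac12,\frac12]^p$. For $\tau$ near zero, let $u_k(\tau)=u_k|u_k|^\tau$, keeping zero coordinates equal to zero. A monomial that is nonzero at $u$ stays nonzero along this curve. So $\varrho$ stays nonzero, and $\sigma(u(\tau))$ projects to a smooth curve in $Z$. Its velocity at $\tau=0$ is a list of vectors $v_a\in T_{y_a}$.

Let $\lambda$ be a coordinate of $y_a-y_b$. If $\lambda$ vanishes at $\mathbf y$, then it vanishes along the curve. Otherwise, write $\lambda\circ\sigma=u^\alpha e(u)$ with $e$ nowhere zero. The derivative of $\lambda$ along the curve at $\tau=0$ is

$$\lambda\bigg(\log|u^\alpha|+\sum_k\frac{\partial_ke(u)}{e(u)}\,u_k\log|u_k|\bigg)=\lambda\log|\lambda|+O(|\lambda|),$$

because $\log|e|$ and $\nabla e/e$ are bounded on the closed cube. Finally, with $r=\|y_a-y_b\|\ge|\lambda|$, we have $|\lambda\log|\lambda|-\lambda\log r|\le r$. ∎

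### B.3 An explicit potential

Refine the strata into cells using (T2). Order the cells first by the dimension of the stratum that contains them, and then by their own dimension. Call them $M_0,M_1,\dots$, with $M_0=\{0\}$, and let $K_k=M_0\cup\dots\cup M_k$.

The frontier of $M_k$ lies in $K_{k-1}$, so each $K_k$ is compact. If $M_k\subseteq S_j$, then

$$X^{j-1}\subseteq K_{k-1}\subset K_k\subseteq X^j.$$

Fix $k\ge1$. Abbreviate $M=M_k$, $\rho=\operatorname{dist}(\cdot,M)$, and $D=\operatorname{dist}(\cdot,K_{k-1})$. For $z\in M$, let $Q_z$ be the orthogonal projection onto the tangent space of $M$. This space is contained in $T_z$.

Suppose that $z$ lies over $u\in\Omega$ in the description (T2). Points of $\overline M$ over $\partial\Omega$ belong to $K_{k-1}$, so $D(z)\le C\operatorname{dist}(u,\partial\Omega)$. Thus, within a distance of $z$ proportional to $D(z)$, the cell $M$ is a single graph with bounded slope and second derivatives $O(1/D(z))$.

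Rescale by $D(z)$ and apply the tubular neighborhood theorem. This gives $c_0\in(0,\frac12)$, independent of $z$, such that the nearest point map $\pi$ onto $M$ is well defined and $C^1$ on the ball of radius $c_0D(z)$ about $z$. For $x$ and $z'\in M$ in this ball,

$$\|\pi'(x)-Q_z\|\le\frac{C\|x-z\|}{D(z)},\qquad\|Q_z^\perp(z'-z)\|\le\frac{C\|z'-z\|^2}{D(z)}, \tag{15}$$

where $\pi'$ is the Jacobian of $\pi$. These statements are trivial when $M$ is a point.

Take $\Delta$ from (T4) for the set $K_{k-1}$, scaled so that $\Delta\le c_0D/10$. On the open set $\{\rho<2\Delta\}$, the map $\nu(x)=x-\pi(x)$ is $C^1$ with bounded derivative. It is the gradient of $\rho^2/2$, and $\|\nu\|=\rho$.

Fix a smooth function $\Lambda$ on $(0,\infty)$ with $\Lambda(t)=\log t$ for $t\le\frac12$ and $\Lambda(t)=0$ for $t\ge1$. Define

$$h_k=\tfrac12\rho^2\Lambda(\rho/\Delta)\ \text{ off }K_k,\qquad h_k=0\ \text{ on }K_k.$$

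Also let $h_0(x)=\frac12\|x\|^2\log\|x\|-\frac14\|x\|^2$, so that $\nabla h_0=J$.

**Lemma 2.** *Each $h_k$ is $C^1$. For $x,y\in\mathbb R^n$ at distance $r>0$,*

$$\nabla h_k(x)-\nabla h_k(y)=\gamma_kQ_k^\perp(x-y)+O(r). \tag{16}$$

*Here $\gamma_0=\log\max\{\|y\|,r\}$ and $Q_0=0$. For $k\ge1$,*

$$\gamma_k=\log\frac{\max\{\operatorname{dist}(y,K_k),r\}}{\max\{\operatorname{dist}(y,K_{k-1}),r\}}\le0.$$

*If $\rho(y)<D(y)$, then $Q_k=Q_z$ for a nearest point $z\in M_k$ to $y$. Otherwise $\gamma_k=0$, and we set $Q_k=0$.*

*Proof.* Let $k\ge1$ and $t=\rho/\Delta$. Differentiation gives $\nabla h_k=A+B$, where

$$A=\Lambda(t)\,\nu,\qquad B=\tfrac12\,t\Lambda'(t)\bigg(\nu-\frac{\rho^2\nabla\Delta}{\Delta}\bigg).$$

Both terms vanish when $\rho\ge\Delta$, and both tend to zero at points of $M$. Since $|h_k|\le CD^2$ and $\|A\|+\|B\|\le CD$, the function $h_k$ is $C^1$, with gradient zero on $K_k$.

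The factor $t\Lambda'(t)$ is constant for $t\le\frac12$. Hence $B$ has bounded derivative off $K_{k-1}$. Together with $\|B\|\le CD$, this shows that $B$ is Lipschitz on $\mathbb R^n$. It remains to prove (16) with $A$ in place of $\nabla h_k$. Fix a small constant $c_1>0$.

*Case 1: $r\ge c_1D(y)$.* Both $A(x)$ and $A(y)$ are $O(r)$, and $\gamma_k$ is bounded.

*Case 2: $r<c_1D(y)$ and $\rho(y)\ge2c_1D(y)$.* On the segment from $y$ to $x$, the ratio $t$ is bounded away from zero, so $A$ has bounded derivative there. Again $\gamma_k$ is bounded.

*Case 3: $r<c_1D(y)$ and $\rho(y)<2c_1D(y)$.* If $c_1$ is small enough, the segment lies in $\{t\le\frac12\}$ and in the ball about $z=\pi(y)$ where (15) holds. Let $\bar r=\max\{\rho(y),r\}$, so that $\gamma_k=\log(\bar r/D(y))$. On the segment,

$$A=\gamma_k\nu+\nu\log\frac{\|\nu\|}{\bar r}+\nu\log\frac{D(y)}\Delta.$$

The third term has bounded derivative.

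For the second term, suppose first that $r\le\rho(y)/2$. Then $\bar r/2\le\|\nu\|\le2\bar r$ on the segment, so this term has bounded derivative too. Otherwise $\bar r\le2r$, and the term is itself $O(r)$ because $\|\nu\|\le2\bar r$.

For the first term, (15) gives

$$\nu(x)-\nu(y)=Q_z^\perp(x-y)+O\big(r\bar r/D(y)\big).$$

Since $|\gamma_k|\bar r/D(y)\le1$, this proves (16).

For $k=0$, let $\bar r=\max\{\|y\|,r\}$ and write $J(v)=v\log\bar r+v\log(\|v\|/\bar r)$. The last summand is handled like the second term in Case 3. ∎

Let $G=\sum_{k\ge0}\nabla h_k$. The coefficients $\gamma_k$ telescope, which gives the following lemma.

**Lemma 3.** *Let $V=G+W$, where $W$ is any Lipschitz field on $\mathbb R^n$. For $y\in X$ and $x\in\mathbb R^n$ at distance $r>0$, there is a symmetric matrix $H$ such that*

$$V(x)-V(y)=J(x-y)+H(x-y)+O(r),\qquad\|P_y^\perp H\|\le C. \tag{17}$$

*Moreover, $V$ satisfies (b) and (c) of Proposition 3.*

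*Proof.* For every $y\in\mathbb R^n$,

$$\sum_{k\ge0}\gamma_k=\log\max\{\operatorname{dist}(y,X),r\}.$$

For $y\in X$ this equals $\log r$. Summing (16) gives the expansion in (17), with $H=-\sum_{k\ge1}\gamma_kQ_k$.

We bound each product $|\gamma_k|\,\|P_y^\perp Q_k\|$. If $\rho(y)\ge D(y)/2$, then $|\gamma_k|\le\log2$. If $M_k$ is a point, then $Q_k=0$. In the remaining case, $M_k\subseteq S_j$ for some $j\ge1$, and the nearest point $z$ satisfies

$$\operatorname{dist}(z,X^{j-1})\ge D(z)\ge D(y)/2.$$

By (14), $\|P_y^\perp Q_k\|\le C\rho(y)/D(y)$. This vanishes when $\rho(y)=0$. Otherwise $|\gamma_k|\le\log(D(y)/\rho(y))$, and the product is bounded. This proves (17).

If $x-y\perp T_y$, then $H(x-y)=HP_y^\perp(x-y)=O(r)$, by the symmetry of $H$. This is (b).

For $x,y$ in the unit ball, we have $|\gamma_0|\le C(1+|\log r|)$ and $\sum_{k\ge1}|\gamma_k|\le\gamma_0-\log r$. Summing (16) now gives (c). ∎

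### B.4 The normal component is Lipschitz

The field $G$ is not Lipschitz. The key point is that its failure to be tangent is nevertheless Lipschitz, once it has been corrected on the lower strata.

**Lemma 4.** *Let $V=G+W$ with $W$ Lipschitz, and suppose that $V$ is stratified on $X^{j-1}$. Then $V^\perp(x)=P_x^\perp V(x)$ is Lipschitz on $X^j$.*

*Proof.* The set $X^0$ is finite, so assume $j\ge1$. Let $\delta=\operatorname{dist}(\cdot,X^{j-1})$, and take $x,x'\in S_j$.

Build a chain of points starting from $y_0=x$. If $y_a\in S_{j_a}$ with $j_a\ge1$, let $y_{a+1}$ be a nearest point to $y_a$ in $X^{j_a-1}$. The chain ends at a point $y_l\in X^0$, where $1\le l\le j$. The stratum through $y_{a+1}$ is contained in $X^{j_a-1}$, so $y_a-y_{a+1}\perp T_{y_{a+1}}$.

Apply Lemma 1 to $y_0,\dots,y_l,x'$, obtaining tangent vectors $v_0,\dots,v_l,v'$. Set $e_a=V(y_a)-v_a$. By Lemma 1 and property (b) from Lemma 3, the logarithmic terms cancel along the chain:

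$$\|e_a-e_{a+1}\|\le C\|y_a-y_{a+1}\|.$$

For $a\ge1$ we have $y_a\in X^{j-1}$, and hence $e_a\in T_{y_a}$. In particular, $e_l=0$.

We now construct stratified $C$-Lipschitz fields $U_a$ on $X$ with $U_a(y_a)=P_{y_a}e_a$, by downward induction from $U_l=0$. Given $U_{a+1}$, we have $U_{a+1}(y_{a+1})=e_{a+1}$. Therefore

$$\|e_a-U_{a+1}(y_a)\|\le C\|y_a-y_{a+1}\|=C\operatorname{dist}(y_a,X^{j_a-1}). \tag{18}$$

Apply (E) at $y_a$ to the vector $P_{y_a}(e_a-U_{a+1}(y_a))$, and add the resulting field to $U_{a+1}$. This defines $U_a$. There are fewer than $n$ steps, so the Lipschitz constants stay uniformly bounded.

For $a=0$, the normal component of the vector in (18) is $V^\perp(x)$. Hence

$$\|V^\perp(x)\|\le C\delta(x). \tag{19}$$

This bound also holds on $X^{j-1}$, where $V^\perp=0$. It gives the Lipschitz estimate for any pair of points in $X^j$ whose distance is at least half the value of $\delta$ at one of them.

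It remains to treat $x,x'\in S_j$ with $0<r=\|x-x'\|<\delta(x)/2$. Since $U_0(x)=V(x)-V^\perp(x)-v_0$, Lemma 1 and the Lipschitz bound on $U_0$ give

$$V(x')-v'-U_0(x')=V^\perp(x)+\big[V(x')-V(x)-J(x'-x)\big]+O(r).$$

Apply $P_{x'}^\perp$ to both sides. The left side becomes $V^\perp(x')$. The bracket becomes $O(r)$, by (17) with base point $x'$. Thus

$$V^\perp(x')=V^\perp(x)-P_{x'}V^\perp(x)+O(r).$$

Finally, (14) and (19) give

$$\|P_{x'}V^\perp(x)\|\le\|P_x^\perp P_{x'}\|\,\|V^\perp(x)\|\le\frac{Cr}{\delta(x')}\,\delta(x)\le Cr.$$

This completes the proof. ∎

### B.5 Proof of Proposition 3

We show by induction on $k$ that there is a function $\phi$, with Lipschitz gradient and $\phi(0)=0$, such that $V=G+\nabla\phi$ is stratified on $K_k$. For $k=0$ we take $\phi=0$, since $G(0)=0$.

Suppose that $V$ is stratified on $K_{k-1}$, and let $M_k\subseteq S_j$. Because $X^{j-1}\subseteq K_{k-1}$ and $K_k\subseteq X^j$, Lemma 4 shows that $V^\perp$ is Lipschitz on $K_k$. It vanishes on $K_{k-1}$, so $\|V^\perp(z)\|\le CD(z)$, where $D=\operatorname{dist}(\cdot,K_{k-1})$. We claim that

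$$|V^\perp(z)^\top(z'-z)|\le C\|z'-z\|^2,\qquad z,z'\in K_k.$$

This is immediate if $\|z'-z\|\ge c_0D(z)$. Otherwise both points lie in $M_k$. The vector $V^\perp(z)$ is orthogonal to $T_z$, and hence to the tangent space of $M_k$. The claim then follows from the second estimate in (15).

By (T4), there is a function with Lipschitz gradient that vanishes on $K_k$ and has gradient $-V^\perp$ there. Adding it to $\phi$ makes $V$ stratified on $K_k$, which completes the induction.

After the last cell, set $\Psi=\sum_kh_k+\phi$. Then $\Psi(0)=0$, property (a) holds by construction, and (b) and (c) hold by Lemma 3. ∎
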